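# THE SHARP STABILITY EXPONENT FOR IMAGE RECOVERY FROM SEVERAL RANDOM BLURS WITHOUT BOUNDARY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the stability of image recovery depends on the number of random blurs. A $d$-dimensional image is observed through $N$ shift-invariant blurs on a cube of radius $n$, and nothing is assumed about it outside this field of view. Each kernel has radius $k$ and $K=(2k+1)^d$ entries, drawn independently from a fixed bounded density on $[0,1]$ and normalized to unit sum. For fixed $d$ and $N$, the following hold for all $n\ge(d+1)k$, with probability tending to one as $k\to\infty$. If $N\le d$, the field of view is not determined. If $N>d$, the optimal worst-case amplification of noise energy in the field of view is $K^{1+1/(N-d)}$, up to logarithmic factors. The same quantity gives the worst-case iteration count, at a small fixed accuracy, of the unconstrained parallel extragradient method with line search. For $N>d$, we also prove polynomial stability with unknown blurs, for small noise and images satisfying an excitation condition.

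**Keywords.** Common variational inequality problems; Image recovery; Multichannel deconvolution; Parallel extragradient method; Random polynomials; Skoda's division theorem.

## 1. Introduction and Preliminaries

Let $\mathcal C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $A_1,\dots,A_N:H\to H$ be monotone and Lipschitz continuous. The common variational inequality problem (CVIP) asks for $x^*\in\mathcal C$ with
$$\langle A_ix^*,x-x^*\rangle\ge0,\qquad \forall x\in\mathcal C,\quad i=1,\dots,N. \tag{1.1}$$
For one operator $A$, the classical tool is the extragradient method of Korpelevich [9],
$$y_l=P_{\mathcal C}(x_l-\lambda Ax_l),\qquad x_{l+1}=P_{\mathcal C}(x_l-\lambda Ay_l).$$
Censor *et al.* [4] replaced its second projection by a projection onto a half-space. Suantai *et al.* [17] ran such steps in parallel, with a line search for each operator. Peeyada *et al.* [14] added inertia and a shrinking projection, and proved strong convergence.

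The main application in [14, 17] is the recovery of one image from blurred copies $b_i=B_ix^*$. It corresponds to
$$A_ix=B_i^T(B_ix-b_i). \tag{1.2}$$
In the experiments of [14], several blurs together give better reconstructions than one blur. A convergence theorem does not explain this. One would like to know how many blurs are needed, and how much each further blur gains in accuracy and speed.

The qualitative question is classical. Berenstein and Patrick [2] survey exact deconvolution by Bézout identities. Harikumar and Bresler [8] showed that, when boundary data are missing, three generic blurs determine a planar image and two do not. They also derived error formulas and observed that small inverse filters perform well. Law *et al.* [11] treated generic invertibility in every dimension, and Almeida and Figueiredo [1] developed algorithms for unknown boundaries. For unknown blurs, identifiability was studied in [7, 18], and stability under random subspace models in [12].

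On the probabilistic side, Yakir and Zeitouni [19] and Cook and Nguyen [5] determined the minimum modulus of one random trigonometric polynomial, which governs a single convolution on the whole line. Kozma and Zeitouni [10] showed that $d+1$ random Bernoulli polynomials in $d$ variables are unlikely to have a common root. To our knowledge, the order of the stability constant for several random blurs with unknown boundaries has not been determined. The Fourier transform does not diagonalize this problem.

In this paper, we find that order, up to logarithms, for normalized kernels whose $K$ entries are drawn independently from a bounded density on $[0,1]$. If $N>d$ and the field of view has at least $d+1$ times the radius of the kernels, its squared stability constant is, with high probability,
$$K^{\,1+\frac1{N-d}+o(1)}.$$
The lower bound comes from nearly common complex zeros of the kernels. The upper bound uses Skoda's division theorem, whose use for effective Bézout identities goes back at least to Brownawell [3]. Inserting a pointwise lower bound into that theorem loses a power of $K$. We avoid this loss by estimating high moments of the volume on which all the kernel polynomials are small.

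We identify a finitely supported array $f$ on $\mathbb Z^d$ with the Laurent polynomial $f(z)=\sum_tf(t)z^t$. Its coefficient norms are $\|f\|$ (Euclidean) and $\|f\|_1$. On $(\mathbb C^*)^d$ we write $z_j=e^{s_j+\mathrm i\theta_j}$ and $|s|=\sum_j|s_j|$, and we integrate with respect to $ds\,d\theta$. Two known results are needed.

**Lemma 1.1** (Skoda [16]; see [6, Chapter VIII, §9]). *Let $F_1,\dots,F_N$ be holomorphic on $(\mathbb C^*)^d$, with no common zero. Let $\varphi,\psi_1,\dots,\psi_N$ be smooth and plurisubharmonic, let $q>d$, and put $W=\sum_i|F_i|^2e^{\psi_i}$. If $f$ is holomorphic and the right side below is finite, then $f=\sum_iF_ig_i$ with holomorphic $g_i$ satisfying*
$$\int\sum_i|g_i|^2e^{-\psi_i}\,W^{-q}e^{-\varphi}\le\frac q{q-d}\int|f|^2\,W^{-q-1}e^{-\varphi}.$$

This is Skoda's theorem for the Nakano semipositive metric $\sum_i|g_i|^2e^{-\psi_i}$ on the trivial bundle. The quotient metric is $|f|^2/W$, the twisting line bundle has weight $W^{-q}e^{-\varphi}$, and the canonical bundle is trivialized by $\bigwedge_j dz_j/z_j$.

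**Lemma 1.2** (Rudelson and Vershynin [15]). *Let $\xi$ be a random vector with independent real coordinates whose densities are at most $M$. Its orthogonal projection onto any $l$-dimensional subspace has density at most $(CM)^l$, where $C$ is absolute.*

For a real linear map $T$ with singular values $\sigma_j$, put $\Delta(T)=\prod_j(1+\sigma_j)$. If the target has bounded dimension and $C_0$ is fixed, then
$$\mathbb P(|T\xi|\le C_0)\le C/\Delta(T). \tag{1.3}$$
To see this, apply Lemma 1.2 to the span of the right singular vectors with $\sigma_j\ge1$. For such targets, $\Delta(T)$ increases by at most a constant factor if $T$ is composed with a map of bounded norm, or if such a map is added to $T$. For a complex matrix $V$, viewed as a real map, $\Delta(V)\asymp\det(I+V^*V)$.

## 2. Main Results

Put $Q_n=\{-n,\dots,n\}^d$. Throughout, $k\ge d$ and
$$K=(2k+1)^d,\qquad m=(d+1)k,\qquad n\ge m,\qquad \nu=N-d,\qquad \ell=\log k.$$
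A *blur kernel* is a nonnegative array on $Q_k$ with sum one. Given blur kernels $h=(h_1,\dots,h_N)$ and an image $x\in H=\mathbb R^{Q_{n+k}}$, define
$$(B_ix)(t)=\sum_{\alpha\in Q_k}h_i(\alpha)x(t+\alpha),\qquad t\in Q_n.$$
Then $\|B_i\|\le1$. Write $Bx=(B_1x,\dots,B_Nx)$, and let $Px$ be the restriction of $x$ to the *field of view* $Q_n$. Let $\Gamma_n$ and $\overline\Gamma_n$ be the least constants in $[0,\infty]$ for which
$$\|Px\|\le\Gamma_n\|Bx\|,\qquad \|x\|\le\overline\Gamma_n\|Bx\|,\qquad\forall x\in H.$$
The same constants serve for complex images.

In polynomial notation, $B^Tg=\sum_ih_ig_i$. Hence $\Gamma_n\le G$ if every $f$ supported in $Q_n$ can be written as $\sum_ih_ig_i$, with the $g_i$ supported in $Q_n$ and $\|g\|\le G\|f\|$. The same holds for $\overline\Gamma_n$, with $f$ supported in $Q_{n+k}$.

The cube $Q_n$ is a union of translates of $Q_m$ with overlap at most $2^d$. The corresponding translates of $Q_{m+k}$ cover $Q_{n+k}$. Summing over the translates gives
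$$\Gamma_n^2\le2^d\Gamma_m^2,\qquad \overline\Gamma_n^2\le2^d\overline\Gamma_m^2. \tag{2.1}$$

We first turn Lemma 1.1 into a statement about finite filters. Nonnegative kernels have a large peak at frequency zero, which we damp by the weight
$$\eta(z)=\prod_{j=1}^d\big(|1-z_j|^2+k^{-2}\big)^{1/2}.$$
Fix a real orthogonal $N\times N$ matrix $O$ whose first row is $N^{-1/2}(1,\dots,1)$.

**Lemma 2.1.** *Let $a=(a_1,\dots,a_N)$ be real arrays on $Q_k$, let $\iota\in\{0,1\}$, and let $d<q\le d+\frac12$. Suppose that*
$$w=e^{-2k|s|}\Big(\eta^\iota|(Oa)_1|^2+\sum_{i\ge2}|(Oa)_i|^2\Big)$$
*satisfies $0<w\le Ae^{\iota|s|}$ on $(\mathbb C^*)^d$. Let $f$ be a real Laurent polynomial with*
$$J(f):=\int|f|^2w^{-q-1}e^{-(2m+2k+2-\iota(q+1))|s|}<\infty.$$
*Then $f=\sum_ia_ig_i$ for real arrays $g_i$ supported in $Q_m$, and*
$$\|g\|^2\le\frac{C_d\,KA^q}{q-d}\,J(f).$$

*Proof.* Put $b=2m+2-\iota-q(2k+\iota)$. Since $k\ge d$, we have $0\le b\le C_dk$. Apply Lemma 1.1 with
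$$F=Oa,\qquad\psi_1=\iota\log\eta,\qquad\psi_i=0\ \ (i\ge2),\qquad\varphi=b\sum_j(s_j^2+k^{-2})^{1/2}.$$
The weights are smooth and plurisubharmonic. Moreover, $\varphi=b|s|+O(1)$ and $\eta\le C_de^{|s|}$. After rotating the solution by $O^T$, we obtain $f=\sum_ia_ig_i$ with
$$A^{-q}\int|g|^2e^{-(2m+2)|s|}\le\frac{C_d}{q-d}J(f).$$
Expand $g$ in a Laurent series and use Parseval's identity in $\theta$. The coefficient $|g(t)|^2$ receives the weight
$$(2\pi)^d\prod_j\int_{\mathbb R}e^{2t_jy-(2m+2)|y|}\,dy.$$
This weight is infinite for $t\notin Q_m$, and at least $(m+1)^{-d}$ for $t\in Q_m$. The support and norm claims follow. Finally, take the real parts of the coefficients. □

A first consequence holds for arbitrary kernels. It is a finite-window relative of the $H^2$ corona theorem on the polydisc [13].

**Theorem 2.2.** *For any blur kernels, put $\delta=\inf_{z\in(\mathbb C^*)^d}|h(z)|e^{-k|s|}$. If $\delta=0$, then $\overline\Gamma_n=\infty$. Otherwise, for every $n\ge m$,*
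$$\delta^{-2}\le\overline\Gamma_n^2\le C_{d,N}\,K\,\delta^{-2d-2}\log\big(e\sqrt N/\delta\big).$$

*Proof.* For the image $x(t)=z^t$, we have
$$B_ix=h_i(z)Px,\qquad \|x\|\ge e^{k|s|}\|Px\|. \tag{2.2}$$
The inequality follows by translating $Q_n$ by $k$ in the direction of growth in each coordinate. This proves the lower bound and the case $\delta=0$.

For the upper bound, use Lemma 2.1 with $a=h$, $\iota=0$, $A=N$ and $q-d=1/(2\log(e\sqrt N/\delta))$. For $f$ supported in $Q_{m+k}$, Parseval's identity gives $J(f)\le C_d\,\delta^{-2q-2}\|f\|^2$. Now use (2.1). □

We turn to random kernels. Fix a bounded probability density on $[0,1]$, with mean $\beta$ and variance $\sigma^2$. Draw all the numbers $a_i(\alpha)$, $\alpha\in Q_k$, independently from it, and put
$$h_i=a_i/\|a_i\|_1. \tag{2.3}$$
From now on, positive constants $c,C$ depend only on $d$, $N$ and the density. The notation $X\preceq Y$ means $X\le\ell^CY$ for large $k$. "With high probability" means with probability tending to one as $k\to\infty$. For example, with high probability,
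$$\beta K/2\le\|a_i\|_1\le K,\qquad i=1,\dots,N. \tag{2.4}$$

**Lemma 2.3.** *With high probability, there is a point $z$ with $\max_j|s_j|\le1/k$ at which $h(z)=0$ if $N\le d$, and*
$$|h(z)|^2\le\sqrt\ell\,K^{-1-1/\nu}\qquad\text{if }N>d.$$

*Proof.* By adding independent kernels, we may assume $N\ge d$. Put $b=\log\ell$ and $\Theta=(b/k)\mathbb Z^d\cap[\pi/3,2\pi/3]^d$, so that $|\Theta|\asymp K/b^d$. For $\theta\in\Theta$, consider the entire functions
$$X_{i,\theta}(y)=(\sigma^2K)^{-1/2}a_i(e^{\mathrm i\theta+y/k}),\qquad y\in\mathbb C^d.$$
For bounded $y$, summing geometric series shows that their means are $O(K^{-1/2})$. It also shows that
$$K^{-1}\sum_{\alpha\in Q'}e^{\alpha\cdot(\mathrm i\phi+y/k)}=O(1/b) \tag{2.5}$$
for every box $Q'\subset Q_k$ and $\phi\in\{\theta-\theta',\theta+\theta',2\theta\}$, where $\theta\ne\theta'$ lie in $\Theta$.

Along any sequence of such pairs, $(X_{i,\theta},X_{i,\theta'})$ therefore converges in law to two independent copies of the circular Gaussian entire function with covariance
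$$2^{-d}\int_{[-1,1]^d}e^{t\cdot(y+\overline{y'})}\,dt.$$
Finite-dimensional convergence is the central limit theorem. Tightness for locally uniform convergence follows from the locally bounded second moments and Montel's theorem.

The support of the limiting law contains every function $\int_{[-1,1]^d}e^{t\cdot y}\chi(t)\,dt$ with $\chi\in L^2$. Letting $\chi$ approximate a derivative of the point mass at zero, we see that it contains each coordinate function. Choose $\kappa\in(0,1)$ so that the event
$$\mathcal E_\theta=\Big\{\max_{i\le d}\ \sup_{\max_j|y_j|\le1}|X_{i,\theta}(y)-y_i|<\kappa\Big\}$$
corresponds to a continuity set of the limit. Then, for some $\pi_0>0$, we have $\mathbb P(\mathcal E_\theta)\to\pi_0$ and $\mathbb P(\mathcal E_\theta\cap\mathcal E_{\theta'})\to\pi_0^2$, uniformly in $\theta\ne\theta'$. By Chebyshev's inequality, at least $\pi_0|\Theta|/2$ of these events occur with high probability.

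On $\mathcal E_\theta$, the map $y\mapsto y-(X_{i,\theta}(y))_{i\le d}$ sends the closed unit polydisc into itself. Brouwer's theorem gives a common zero $y_\theta$ of $X_{1,\theta},\dots,X_{d,\theta}$. This settles the case $N\le d$.

Let $N>d$. We need a local limit theorem for $Y=(X_{i,\theta}(y),X_{i,\theta'}(y'))\in\mathbb R^4$, with $y,y'$ in the closed unit polydisc. Write $Y=\sum_\alpha a_i(\alpha)v_\alpha$, where $|v_\alpha|\le CK^{-1/2}$. Split $Q_k$ into three slabs of comparable size. By (2.5), each of the three partial sums has covariance at least $cI$. By Lemma 1.2, their densities are bounded, so their characteristic functions are bounded in $L^2$.

Since the entries have a density, $|\mathbb Ee^{\mathrm ita_i(\alpha)}|\le e^{-c\min(t^2,1)}$. On each slab,
$$\sum_\alpha\min(\langle u,v_\alpha\rangle^2,1)\ge c\min(|u|^2,K).$$
Indeed, this is the covariance bound when $|u|\le c\sqrt K$, and the left side is nondecreasing along rays. Use this estimate for one slab and the Cauchy–Schwarz inequality for the other two. We obtain
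$$\int_{|u|\ge T}|\mathbb Ee^{\mathrm i\langle u,Y\rangle}|\,du\le Ce^{-c\min(T^2,K)}.$$
By Fourier inversion and the central limit theorem, the density of $Y$ differs uniformly by $o(1)$ from a product of two centered circular Gaussian densities with variances in $[c,C]$. The same argument applies to each of the two complex components separately.

Now condition on $a_1,\dots,a_d$, and put $\varepsilon^{2\nu}=b^{d+1}/K$. For each zero $y_\theta$ found above, let $\mathcal F_\theta$ be the event that $|X_{i,\theta}(y_\theta)|\le\varepsilon$ for all $i>d$. We have shown that, uniformly,
$$\mathbb P(\mathcal F_\theta)\ge c\varepsilon^{2\nu},\qquad\mathbb P(\mathcal F_\theta\cap\mathcal F_{\theta'})=(1+o(1))\mathbb P(\mathcal F_\theta)\mathbb P(\mathcal F_{\theta'}).$$
The expected number of these events is at least $cb\to\infty$. By Chebyshev's inequality, one occurs with high probability. At the corresponding point, $|a(z)|^2\le CK\varepsilon^2$, and (2.4) completes the proof. □

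We can now prove the main theorem.

**Theorem 2.4.** *Fix $d$, $N$ and a bounded density on $[0,1]$, and let the kernels be given by (2.3). With high probability, the following hold simultaneously for all $n\ge(d+1)k$.*

*(i) If $N\le d$, then $\Gamma_n=\infty$.*

*(ii) If $N>d$, then*
$$\frac{K^{1+\frac1{N-d}}}{\log k}\le\Gamma_n^2\le K^{1+\frac1{N-d}}(\log k)^C.$$

*(iii) If $N>d$, then every pixel $t\in Q_n$ has a filter $g$ with $x(t)=\langle g,Bx\rangle$ for all $x$ and $\|g\|^2\le K(\log k)^C$. It is supported in a translate of $Q_m$ containing $t$. Every filter satisfying this identity has $\|g\|^2\ge cK$.*

*(iv) If $N>d$, then $\overline\Gamma_n\le k^C$.*

*Proof.* The argument has five steps.

**Step 1. The lower bounds.**

By (2.2), $\Gamma_n\ge1/|h(z)|$ for every $z$. Thus Lemma 2.3 gives (i) and the lower bound in (ii). If $\sum_ih_ig_i=z^t$, comparing coefficients at $t$ gives $1\le\|h\|\|g\|$. Since $\|h\|^2\le C/K$ by (2.4), the lower bound in (iii) follows. From now on, $N>d$.

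**Step 2. Global bounds, and the proof of (iv).**

Let $w$ be as in Lemma 2.1, with $\iota=1$. Replacing $z_j$ by $1/z_j$ reflects the arrays and preserves their law. Suppose that such inversions take $z$ to a point $z'$ of the closed unit polydisc, and that $w'$ is formed from the reflected arrays. Then
$$w'(z')\le w(z)\le e^{|s|}w'(z').$$
It therefore suffices to work in the closed polydisc and to intersect $2^d$ events.

Put $p=(z_1\cdots z_d)^ka$. In the polydisc,
$$w=\eta|(Op)_1|^2+\sum_{i\ge2}|(Op)_i|^2,\qquad p_i=\beta D+\tilde p_i,$$
where $\tilde p_i$ is centered, $D=\prod_jD_0(z_j)$, and $D_0(y)=\sum_{\alpha=0}^{2k}y^\alpha$. Summation by parts gives $|D_0(y)|+|D_0'(y)|/k\le C\min(k,1/|1-y|)$. Hoeffding's inequality on a net of mesh $k^{-d-2}$ controls $\tilde p$ and its gradient. Hence, with high probability, throughout the polydisc,
$$|\tilde p|+k^{-1}|\nabla\tilde p|+\sqrt\eta\,\big(|D|+k^{-1}|\nabla D|\big)\le C\sqrt{K\ell}. \tag{2.6}$$
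Note that $D$ occurs only in the first coordinate of $Op$.

We next record a one-point estimate. Let $E$ be evaluation at $z$ on real polynomials of degree at most $2k$ in each variable. Suppose that $G_0\ne0$ and $G_0u_1,\dots,G_0u_d$ are such polynomials, where the $u_j$ are monomials, and that $|G_0(z)|\ge\frac14\kappa\|G_0\|$. Then, for $\lambda>0$,
$$\Delta(\lambda E)\ge c\,(1+\lambda\kappa)\big(1+\lambda\kappa|\operatorname{Im}u(z)|\big). \tag{2.7}$$
To see this, compose $E$ with the bounded map $(b_0,b)\mapsto G_0(b_0+b\cdot u)/\|G_0\|$ on $\mathbb R^{d+1}$. The real map $(b_0,b)\mapsto b_0+b\cdot u(z)$ has largest singular value in $[1,C]$. By the Cauchy–Binet formula, the product of its two singular values is at least $|\operatorname{Im}u(z)|$.

Taking $G_0=1$ and $u=z$, we find from (1.3) and (2.7) that
$$\mathbb P(|p(z)|\le2\varepsilon)\le C\varepsilon^N(1+|\operatorname{Im}z|/\varepsilon)^{-N}.$$
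Since $N>d$, the expected Euclidean volume of $\{|p|\le2\varepsilon\}$ in the polydisc is at most $C\varepsilon^{N+d}$. The map $p$ is $CkK$-Lipschitz there. So if $|p|\le\varepsilon\le1$ somewhere, that volume is at least $c(\varepsilon/(kK))^{2d}$. Therefore
$$\mathbb P(\min|p|\le\varepsilon)\le C(kK)^{2d}\varepsilon^\nu.$$
Thus $\min|p|\ge k^{-C}$ with high probability, and Theorem 2.2 gives (iv). Using (2.6) and $\eta\ge k^{-d}$, we also obtain
$$k^{-C}\le w\le CK\ell\,e^{|s|}\qquad\text{on }(\mathbb C^*)^d. \tag{2.8}$$

**Step 3. Moments of sublevel volumes near the torus.**

Put
$$r=\lfloor k/\ell^4\rfloor,\qquad L=\lceil\ell^2\rceil,\qquad R=rL\asymp k/\ell^2,\qquad c_0=1/(10d).$$
Partition the torus of angles into equal cubes with side between $c_0/(2R)$ and $c_0/R$. A *cell* $\Omega$ is the product of one of these cubes with $\{s:-c_0/R\le s_j\le0\text{ for all }j\}$. Let $\zeta$ be the point of the unit torus at the center of its angular cube. Put $\eta_\Omega=\eta(\zeta)$ and
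$$\Phi_\Omega=K^{-1/2}\big(\sqrt{\eta_\Omega}\,(Op)_1,(Op)_2,\dots,(Op)_N\big).$$
Each factor of $\eta$ is $1$-Lipschitz and at least $1/k$. Hence $\eta\preceq\eta_\Omega\preceq\eta$ on $\Omega$. Also,
$$K|\Phi_\Omega|^2\preceq w\ \text{ on }\Omega,\qquad\sum_\Omega\eta_\Omega^{-1}\le C(k+R\ell)^d\le CK. \tag{2.9}$$
By Step 2, with high probability $|\Phi_\Omega|\ge k^{-C_1}$ on every cell, for a fixed $C_1\ge d$. Below, $\varepsilon\in[k^{-C_1},1]$. Let $v_\Omega(\varepsilon)$ be the fraction of the volume of $\Omega$ on which $|\Phi_\Omega|\le\varepsilon$. Put
$$\lambda=(\varepsilon\sqrt K)^{-1},\qquad\tau=\lambda^2r^d,\qquad\text{so that}\quad\tau^{-1}\preceq\varepsilon^2.$$

Let $1\le l\le\nu$, and let $E$ now be evaluation at points $z^{(1)},\dots,z^{(l)}\in\Omega$. Since $O$ is orthogonal, (1.3) gives
$$\mathbb P\Big(\max_j|\Phi_\Omega(z^{(j)})|\le\varepsilon\Big)\le C\,\Delta(\sqrt{\eta_\Omega}\,\lambda E)^{-1}\Delta(\lambda E)^{-(N-1)}. \tag{2.10}$$
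To estimate the right side, we use the test polynomials
$$G(z)=\prod_j\Big(\frac1r\sum_{\alpha=0}^{r-1}(\bar\zeta_jz_j)^\alpha\Big)^L,\qquad u_j(z)=z_j^R.$$
The polynomial $G$ is a convex combination of monomials $(z/\zeta)^\alpha$ with $0\le\alpha_j<R$. Thus $|G-1|\le\frac12$ on $\Omega$. Young's inequality gives $\|G\|\le r^{-d/2}$. The map $u$ is injective on $\Omega$, and carries its normalized volume to a measure with bounded density in the unit polydisc.

Call $\Omega$ *regular* if $|1-\zeta_j^2|\ge5/r$ for some $j$, and *singular* otherwise. Let $G^\sharp$ be obtained from $G$ by conjugating its coefficients. On a regular cell, $|1-\zeta_jz_j|\ge4/r$ for that $j$, so $|G^\sharp|\le2^{-L}$. This is smaller than every fixed power of $1/k$.

For a regular cell, compose $E$ with the bounded real linear map
$$(b_0,b)\in\mathbb C^{d+1}\longmapsto r^{d/2}\big[G\,(b_0+b\cdot u)+G^\sharp(\bar b_0+\bar b\cdot u)\big],$$
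whose values are real polynomials of admissible degree. Since $\lambda r^{d/2}2^{-L}\to0$, the second summand changes $\Delta$ by at most a constant factor. Hence $\Delta(\lambda E)\ge c\Delta(\sqrt\tau\,V)$, where $V$ has rows $(1,u(z^{(j)}))$.

Bounded row and column operations, with bounded inverses, reduce $V$ to $\operatorname{diag}(1,Z)$. Here $Z$ is the $(l-1)\times d$ matrix with rows $u(z^{(j)})-u(z^{(1)})$, $j\ge2$. The same reasoning applies with $\sqrt{\eta_\Omega}\,\lambda$ in place of $\lambda$. Therefore
$$\Delta(\lambda E)\ge c\tau\det(I+\tau Z^*Z),\qquad\Delta(\sqrt{\eta_\Omega}\,\lambda E)\ge c\eta_\Omega\tau.$$
Integrating (2.10) over $\Omega^l$ and rescaling $Z$, we obtain
$$\mathbb E\,v_\Omega(\varepsilon)^l\le C\eta_\Omega^{-1}\tau^{-N-d(l-1)}\int_{\mathbb C^{(l-1)\times d}}\det(I+Z^*Z)^{-(N-1)}\,dZ.$$

The last integral, a classical one of Hua's type, is finite. For a positive definite $d\times d$ matrix $M$ and $\gamma>d$, integration over a row $y$ gives
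$$\int_{\mathbb C^d}\det(M+y^*y)^{-\gamma}\,dy=C_\gamma\det(M)^{-(\gamma-1)}.$$
Integrating the rows in turn uses the exponents $N-1,\dots,N-l+1$, all of which exceed $d$. (For $l=1$ there is no integral.) Moreover, $N+d(l-1)=\nu+dl\ge(d+1)l$. We conclude that
$$\mathbb E\big[\varepsilon^{-2d-2}v_\Omega(\varepsilon)\big]^l\preceq\eta_\Omega^{-1}\qquad(\Omega\text{ regular},\ 1\le l\le\nu). \tag{2.11}$$

**Step 4. The singular cells, and the integrals over all cells.**

There are at most $CL^d\preceq1$ singular cells. Write $G=G_1+\mathrm iG_2$ with real polynomials $G_1,G_2$. At each point of $\Omega$, one of them has modulus at least $1/4$. So (2.7) applies with $\kappa=r^{d/2}$.

Insert this into (2.10) with $l=1$, and integrate over $\Omega$. Since $N-1\ge d$, the average of $(1+\sqrt\tau|\operatorname{Im}u|)^{-(N-1)}$ is at most $C\tau^{-d/2}\log(2+\tau)$. Since $\eta_\Omega\ge1/K$, we get
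$$\mathbb E\,v_\Omega(\varepsilon)\preceq\min(1,\varepsilon\sqrt K)\,\varepsilon^{N-1+d}. \tag{2.12}$$

On the event (2.6), $|\nabla\Phi_\Omega|\preceq k$ on $\Omega$. If, in addition, $\min_\Omega|\Phi_\Omega|\le\varepsilon$, then $\varepsilon^{2d}\preceq v_\Omega(2\varepsilon)$. By (2.12) and Markov's inequality, both happen with probability $\preceq\sqrt K\varepsilon^\nu$. Take $\varepsilon_0=K^{-1/(2\nu)}\ell^{-C_2}$ with $C_2$ large. Then, with high probability, $|\Phi_\Omega|>\varepsilon_0$ on all singular cells.

Estimate (2.12) also gives $\mathbb E\,v_\Omega(\varepsilon)\preceq\varepsilon^{2d}$. Let $\mathcal D$ be the set of the $O(\ell)$ powers of two in $[k^{-C_1},1]$. With high probability, $v_\Omega(\varepsilon)\preceq\varepsilon^{2d}$ for all singular cells and all $\varepsilon\in\mathcal D$. Since $v_\Omega(\varepsilon)=0$ for $\varepsilon\le\varepsilon_0$, it follows that
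$$\varepsilon^{-2d-2}v_\Omega(\varepsilon)\preceq K^{1/\nu}\qquad(\Omega\text{ singular},\ \varepsilon\in\mathcal D). \tag{2.13}$$

Now put $q=d+1/\ell$, and let $I_\Omega$ be the average of $|\Phi_\Omega|^{-2q-2}$ over $\Omega$. Since $\varepsilon^{-2/\ell}\le C$ on $\mathcal D$,
$$I_\Omega\le1+C\sum_{\varepsilon\in\mathcal D}\varepsilon^{-2d-2}v_\Omega(\varepsilon).$$
Sum (2.11) over the regular cells and over $\mathcal D$, once with $l=\nu$ and once with $l=1$. By (2.9), Markov's inequality and (2.13), with high probability,
$$\max_\Omega I_\Omega\preceq K^{1/\nu},\qquad\sum_\Omega I_\Omega\preceq K. \tag{2.14}$$

**Step 5. The upper bounds in (ii) and (iii).**

Let $f$ be supported in $Q_m$. By (2.8), Lemma 2.1 applies with $\iota=1$ and $A=CK\ell$. It gives $f=\sum_ia_ig_i$ with
$$\|g\|^2\preceq K^{q+1}J(f),\qquad J(f)\le\int|f|^2e^{-2m|s|}\,w^{-q-1}e^{-k|s|}.$$
By Parseval's identity and (2.8), the region $\max_j|s_j|>c_0/R$ contributes at most $k^Ce^{-c\ell^2}\|f\|^2$, which is negligible. The rest consists of the cells and their reflections, and all $2^d$ parts are estimated in the same way.

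In the polydisc, $|f|e^{-m|s|}=|\tilde f|$, where $\tilde f=(z_1\cdots z_d)^mf$. Each cell has volume $\preceq K^{-2}$. By (2.9), the contribution of the cells to $K^{q+1}J(f)$ is
$$\preceq K^{-2}\sum_\Omega I_\Omega\sup_\Omega|\tilde f|^2. \tag{2.15}$$

Apply the sub-mean value inequality to $|\tilde f|^2$ on polydiscs of radius $1/k$ in logarithmic coordinates. The enlarged cells have bounded overlap, and $\int|\tilde f|^2d\theta\le C\|f\|^2$ whenever all $s_j\le1/k$. Hence
$$\sum_\Omega\sup_\Omega|\tilde f|^2\le Ck^{2d}R^{-d}\|f\|^2\preceq K\|f\|^2.$$
With the first bound in (2.14), this gives $\|g\|^2\preceq K^{-1+1/\nu}\|f\|^2$.

If $f=z^t$ with $t\in Q_m$, then $|\tilde f|\le1$. The second bound in (2.14), inserted into (2.15), gives $\|g\|^2\preceq K^{-1}$.

Passing from $a_i$ to $h_i$ multiplies $g_i$ by $\|a_i\|_1\le K$. This proves the upper bounds for $n=m$. For general $n$, use (2.1) for (ii). For (iii), choose a translate of $Q_m$ that contains $t$ and lies in $Q_n$. None of the events used depends on $n$. □

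**Remark 2.5.** The restriction to the field of view in (ii) is needed. A corner pixel of $Q_{n+k}$ enters only $N$ measurements, each with weight $O(1/K)$. Hence $\overline\Gamma_n^2\ge cK^2$ with high probability, for every fixed $N$.

**Example 2.6.** For planar images, Theorem 2.4 gives the following orders, up to logarithmic factors.

| Number of random blurs | 1 or 2 | 3 | 4 | 6 | $N\ge3$ |
|---|---|---|---|---|---|
| $\Gamma_n^2$ | $\infty$ | $k^4$ | $k^3$ | $k^{5/2}$ | $k^{2+2/(N-2)}$ |

## 3. Application to Image Restoration Problems

In this section, the kernels are given by (2.3), $N>d$, $n\ge(d+1)k$, and $k$ is large. We work on the event of high probability on which Lemma 2.3 and Theorem 2.4 hold. In particular, $B$ is injective. We consider noise first, then iteration counts, and finally unknown blurs.

**Corollary 3.1.** *Let $\hat x$ be the least squares solution for the data $Bx^*+\upsilon$.*

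*(i) Over all images and all noise with $\|\upsilon\|\le\varepsilon$, the smallest worst-case squared error in the field of view that any method can attain is $\varepsilon^2\Gamma_n^2=\varepsilon^2K^{1+1/(N-d)+o(1)}$. It is attained by $\hat x$.*

*(ii) If $\upsilon$ is centered with covariance $\varepsilon^2I$, then every $\hat x(t)$, $t\in Q_n$, has variance between $c\varepsilon^2K$ and $\varepsilon^2K(\log k)^C$.*

*Proof.* Since $\|B(\hat x-x^*)\|\le\|\upsilon\|$, the error of $P\hat x$ is at most $\Gamma_n\varepsilon$. Conversely, choose $v$ with $\|Bv\|=\varepsilon$ and $\|Pv\|=\Gamma_n\varepsilon$. Both $v$ and $-v$ are consistent with zero data, which proves (i).

For (ii), $\hat x(t)-x^*(t)=\langle g,\upsilon\rangle$, where $g$ is the least-norm solution of $B^Tg=z^t$. Apply Theorem 2.4(iii). □

Next, take exact data $b_i=B_ix^*$, the operators (1.2), and $\mathcal C=H$. Then $x^*$ is the only solution of CVIP (1.1). The parallel step used in [14], without inertia and the shrinking projection, becomes the following method.

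**Algorithm 3.2.** *Fix $\rho,\mu\in(0,1)$, $\omega>0$ and $x_1\in H$. For $l=1,2,\dots$, do the following.*

**Step 1.** *For each $i$, put $y_l^i=x_l-\lambda_l^iA_ix_l$, where $\lambda_l^i$ is the largest number in $\{1,\rho,\rho^2,\dots\}$ with*
$$\lambda_l^i\|A_ix_l-A_iy_l^i\|\le\mu\|x_l-y_l^i\|.$$

**Step 2.** *Choose weights $\omega_l^i\ge\omega$ with $\sum_i\omega_l^i\le1$, and put*
$$x_{l+1}=x_l-\sum_i\omega_l^i\lambda_l^iA_iy_l^i.$$

**Theorem 3.3.** *Under the assumptions of this section, the following hold, with constants that may also depend on $\rho,\mu,\omega$.*

*(i) For all $x^*,x_1$ and $\varepsilon>0$, the inequality $\|P(x_l-x^*)\|\le\varepsilon\|x_1-x^*\|$ fails for at most $\varepsilon^{-2}K^{1+1/(N-d)}(\log k)^C$ indices $l$.*

*(ii) For every $x^*$, there is $x_1\ne x^*$ such that $\|P(x_l-x^*)\|\ge c\|x_1-x^*\|$ for all $l\le K^{1+1/(N-d)}/\log k$.*

*Proof.* Put $S_i=B_i^TB_i$ and $e_l=x_l-x^*$. Since $\|S_i\|\le1$, every trial step at most $\mu$ is accepted, so $\rho\mu\le\lambda_l^i\le1$. We have
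$$e_{l+1}=(I-T_l)e_l,\qquad T_l=\sum_i\omega_l^i\big(\lambda_l^iS_i-(\lambda_l^iS_i)^2\big),$$
with $0\le T_l\le I$ and $T_l\le B^TB$.

The line search gives $\lambda_l^i\|S_i^2e_l\|\le\mu\|S_ie_l\|$. Hölder's inequality in an eigenbasis gives $\|S_ie_l\|^3\le\langle S_ie_l,e_l\rangle\|S_i^2e_l\|$. Together they imply $\lambda_l^i\|S_ie_l\|^2\le\mu\|B_ie_l\|^2$, and hence
$$\|e_l\|^2-\|e_{l+1}\|^2\ge\langle T_le_l,e_l\rangle\ge\omega\rho\mu(1-\mu)\|Be_l\|^2. \tag{3.1}$$
Thus $\sum_l\|Pe_l\|^2\le C\Gamma_n^2\|e_1\|^2$, and (i) follows from Theorem 2.4(ii).

For (ii), let $x(t)=z^t$, with $z$ from Lemma 2.3. The translates of $Q_n$ by $\{-k,k\}^d$ cover $Q_{n+k}$, and $|s_j|\le1/k$. Therefore $\|x\|\le C\|Px\|$. By (2.2), normalizing the real or imaginary part of $x$ gives a real image $v$ with
$$\|v\|=1,\qquad\|Pv\|\ge c,\qquad\|Bv\|^2\le C\sqrt\ell\,K^{-1-1/\nu}.$$
Take $e_1=v$. Since $T_l^2\le T_l$,
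$$\|e_{l+1}-v\|^2-\|e_l-v\|^2\le2\langle T_le_l,v\rangle-\langle T_le_l,e_l\rangle\le\langle T_lv,v\rangle\le\|Bv\|^2.$$
So $\|e_l-v\|^2\le C/\sqrt\ell$ in the stated range of $l$, which proves (ii). □

**Remark 3.4.** Theorem 2.4 also gives a bound independent of the image size for the full hybrid inertial algorithm of [14], with $\mathcal C=H$ and $x_0=x_1$. We do not claim that this bound is sharp.

That algorithm applies Steps 1 and 2 at $t_l=x_l+\vartheta_l(x_l-x_{l-1})$, where $0\le\vartheta_l\le1$, obtaining a point $u_l$. It then takes $x_{l+1}$ to be the projection of $x_1$ onto
$$\{x:\|u_j-x\|\le\|t_j-x\|\text{ for all }j\le l\}.$$
These sets are nested and contain $x^*$. With $D_1=\|x_1-x^*\|$, the projection inequality gives $\sum_l\|x_{l+1}-x_l\|^2\le D_1^2$ and $\|t_l-x^*\|\le3D_1$. By (3.1),
$$c\|B(t_l-x^*)\|^2\le\langle t_l-u_l,t_l-x^*\rangle\le6D_1\|t_l-x_{l+1}\|.$$
Squaring and summing yields $\sum_l\|P(t_l-x^*)\|^4\le C\Gamma_n^4D_1^4$.

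Finally, we consider unknown blurs, which is the goal stated in [14]. Some condition on the image is necessary, since a constant image reveals nothing about the kernels. Write $(p\star x)(t)=\sum_\alpha p(\alpha)x(t+\alpha)$. We call $x$ *$\gamma$-exciting*, where $0<\gamma\le1$, if
$$\|(p\star x)|_{Q_{n-k}}\|\ge\gamma\|p\|\|x\|\qquad\text{for every array }p\text{ on }Q_{2k}.$$
For $n\ge3k$, a unit pixel at the origin is $1$-exciting. Hence almost every image is then $\gamma$-exciting for some $\gamma>0$.

**Theorem 3.5.** *Under the assumptions of this section, there is a constant $C_3$ with the following property. Let $x$ be $\gamma$-exciting, with $\|x\|=1$. Let $x'$ be any image, and let $B'$ be formed from any blur kernels $h_1',\dots,h_N'$ on $Q_k$. If $\|B'x'-Bx\|\le\varepsilon\le\gamma k^{-C_3}$, then*
$$\max_i\|h_i'-h_i\|_1+\|x'-x\|\le k^{C_3}\varepsilon/\gamma.$$

*Proof.* Call an array *small* if its coefficient $1$-norm is at most $k^C\varepsilon/\gamma$. All the polynomials below have $O(K)$ terms, so changing between the two coefficient norms only changes $C$.

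We start from the cross relation of [18]. Put $\upsilon_i=B_ix-B_i'x'$ and $E_{ij}=h_j'h_i-h_i'h_j$. On $Q_{n-k}$,
$$E_{ij}\star x=h_j'\star\upsilon_i-h_i'\star\upsilon_j.$$
Thus $\|E_{ij}\|\le2\varepsilon/\gamma$, and each $E_{ij}$ is small.

Since $\overline\Gamma_m\le k^C$, the monomials $(z_1\cdots z_d)^{\mp(m+k)}$ are of the form $\sum_ih_ig_i$, with $g$ supported in $Q_m$ and $\|g\|\le k^C$. Shifting gives
$$1=\sum_ih_ig_i^\pm,\qquad\operatorname{supp}g_i^\pm\subset\pm[k,2m+k]^d.$$
Put $\psi^\pm=\sum_ih_i'g_i^\pm$. Then $h_j'-\psi^\pm h_j=\sum_ig_i^\pm E_{ij}$ is small. So each $(\psi^+-\psi^-)h_j$ is small. Multiplying by $g_j^+$ and summing shows that $\psi^+-\psi^-$ is small.

The supports of $\psi^+$ and $\psi^-$ lie in opposite closed orthants, which meet only at the origin. Hence $\psi^+$ differs from a constant $\kappa$ by a small array, and $h_j'-\kappa h_j$ is small. Both kernels have sum one, so $1-\kappa$ is small. Therefore $h_j'-h_j$ is small.

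It follows that $\|B'-B\|\le k^C\varepsilon/\gamma\le1/(2\overline\Gamma_n)$ if $C_3$ is large. Consequently,
$$\|x'-x\|\le2\overline\Gamma_n\|B'(x'-x)\|\le2\overline\Gamma_n\big(\varepsilon+\|B'-B\|\big).$$
Theorem 2.4(iv) completes the proof. □

## 4. Conclusions

For the random kernels (2.3) and a field of view of radius at least $(d+1)k$, we have measured the benefit of each additional blur. With high probability, $d$ blurs do not suffice, while $d+1$ already give the optimal pixel variance under white noise, up to logarithms. Further blurs improve the worst case. For $N>d$, both the amplification of noise energy in the field of view and the iteration count of Algorithm 3.2 at a small fixed accuracy are $K^{1+1/(N-d)+o(1)}$, uniformly in the image size.

The sharp law does not cover discrete distributions or the particular Gaussian, disk and motion kernels of [14]. For arbitrary kernels we have only Theorem 2.2. For the pixels outside the field of view, and for unknown blurs, our bounds are polynomial in $k$, and we have not determined the exact exponents.
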